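# The Coverage of Least Squares Costs Without a Margin

Claude

*Autonomous unpublished manuscript*

***Abstract*— A minimum-norm least squares estimate with $d$ parameters is computed from $N$ independent and identically distributed observations. Carè, Garatti and Campi showed that its empirical costs, once increased by a margin, bound the cost of a new observation with a guaranteed probability. We ask what is guaranteed when the margin is left out. Vapnik–Chervonenkis theory bounds the probability that the new cost exceeds all the empirical costs by order $(d/N)\log(2+N/d)$. We prove, for every distribution, a bound of order $(d\log(d+3)+\log^*N)/N$, where $\log^*$ is the iterated logarithm. For polynomial regression and for the centroid, the bound improves to $(d+\log^*N)/N$, which is the optimal order when $\log^*N\le d\le N$. The bounds also hold if the fit uses observation weights that do not enter the costs. With such weights the iterated logarithm is necessary: for fixed $d$, the worst-case probability is exactly of order $(\log^*N)/N$.**

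## I. INTRODUCTION AND PROBLEM SET-UP

Let $z_i=(A_i,b_i,w_i)$, $i=1,\dots,N$, be independent observations with a common distribution $F$, where $A_i\in\mathbb R^{n\times d}$, $b_i\in\mathbb R^n$ and $w_i>0$. The estimate $\hat x_N$ is the minimizer of smallest Euclidean norm of

$$\sum_{i=1}^N w_i\|A_ix-b_i\|^2 .$$

The problem is *unweighted* if $w_i\equiv1$, which is the setting of Carè, Garatti and Campi [1], [2]. The empirical costs, and the cost of a further independent observation $(A,b,w)$, are

$$\mathbf q_i:=\|A_i\hat x_N-b_i\|^2,\qquad \mathbf q:=\|A\hat x_N-b\|^2 .$$

Thus weights, when present, affect the fit only. We write $\mathbf q_{(1)}\le\dots\le\mathbf q_{(N)}$ for the ordered empirical costs.

*Definition 1:* For $k=0,\dots,N-1$, the $k$-th *exceedance probability* is

$$\varepsilon_k:=\Pr\{\mathbf q>\mathbf q_{(N-k)}\},$$

where the probability is over the data and the new observation. ⋆

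In the language of [1], $1-\varepsilon_k$ is the mean coverage of $\mathbf q_{(N-k)}$. If the estimate did not depend on the data, we would have $\varepsilon_k\le(k+1)/(N+1)$. Fitting invalidates this bound, and [1] restores it by adding a margin to each empirical cost. The margin is infinite for observations of high leverage.

This leaves a basic question: *how large can $\varepsilon_k$ be when no margin is added?* The classical answer comes from Vapnik–Chervonenkis (VC) theory [3], [4].

*Theorem 1:* There is an absolute constant $C$ such that, for every $F$, and with any measurable estimate in place of $\hat x_N$,

$$\varepsilon_k\le C\,\frac{k+d\log(2+N/d)}{N}.\tag{1}$$
⋆

The logarithm in (1) is necessary for general estimates. We show that for least squares it is not. The reason is that least squares sees any group of observations only through their contribution to the normal equations.

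*Definition 2:* A problem has *size* $p$, where $p\ge d$ is an integer, if $(A^TA,A^Tb)$ lies almost surely in a fixed linear space of dimension at most $p$. ⋆

Every problem has size $d(d+3)/2$. Two of the examples in [1] have much smaller size.

*Example 1 (polynomial regression):* If $A=[1,\xi,\dots,\xi^{d-1}]$ for a scalar input $\xi$, then $A^TA$ is a Hankel matrix and one can take $p=3d-1$. ⋆

*Example 2 (centroid):* If $A=I$, one can take $p=d+1$. In the unweighted case $\hat x_N$ is the sample mean, and $\varepsilon_0$ is the expected mass outside the smallest ball centred at $\hat x_N$ that contains the sample. ⋆

Our main result replaces $d\log(2+N/d)$ in (1) by $d\log(2p/d)+\log^*N$. We also show that, for weighted problems, the term $\log^*N$ is necessary.

### A. Notation

1. $C$ and $c$ are positive absolute constants that may change from line to line.
2. $\log$ is the natural logarithm.
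3. $\log^*N$ is the number of applications of $\log_2$ needed to bring $N$ to at most 1. For example, $\log^*N\le5$ for $N\le2^{65536}$.
4. $M^\dagger$ is the pseudoinverse of $M$.

### B. Bibliographic remarks

Like [1], [2], conformal methods obtain distribution-free guarantees by modifying the prediction region [5], [6], [7]. Under stability assumptions, simpler approximations are asymptotically valid [8]. For the largest uncorrected least squares cost, we know of no earlier distribution-free bound of smaller order than (1).

Bounds of order $d/N$ are known for convex min-max solutions [9] and for stable compression schemes [10]. They use the fact that a few observations determine the solution, whereas a least squares estimate generally depends on all of them.

In classification, the VC logarithm can be reduced or removed by voting among several fits [11], [12], [13]. We leave the estimate unchanged, but borrow from that literature the idea that independent subsamples seldom err at the same point. We also use the symmetrization method of [3] and the approach to counting sign patterns of [14].

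### C. Structure of the paper

Section II states the results. Section III uses a location problem to show why the usual arguments cannot give them. The proofs are in Sections IV and V.

## II. MAIN RESULTS

### A. Main theorem

*Theorem 2:* There is an absolute constant $C$ such that, for every problem of size $p$, weighted or not,

$$\varepsilon_k\le C\,\frac{k+d\log(2p/d)+\log^*N}{N},\qquad k=0,\dots,N-1.\tag{2}$$

In particular, for every $F$,

$$\varepsilon_k\le C\,\frac{k+d\log(d+3)+\log^*N}{N}.$$
⋆

No assumption is made on moments, leverage or rank.

*Remark 1 (interpretation):* The values $(A,b,w)$ whose cost exceeds $\mathbf q_{(N)}$ form a region that contains no observation. For this region to be unusually large, the estimate must steer it into an unusually large gap in the sample. Now hold one half of the sample fixed and redraw the other half many times. The fixed half acts on all the resulting estimates through the same $p$ numbers, so it cannot steer many different regions into its own gaps. The regions must therefore be small or overlap heavily. Overlap confines them to a smaller part of the population, where the argument can be repeated. The term $\log^*N$ counts repetitions. ⋆

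### B. Sharpness

*Theorem 3:* There is an absolute constant $c>0$ such that the following hold for all $N\ge1$ and $0\le k<N$. The distributions may depend on $N$ and $k$.

(a) For every $d$, there are an unweighted polynomial regression problem and an unweighted centroid problem with $\varepsilon_k\ge c\min\{1,(k+d)/N\}$.

(b) There is a weighted problem with $d=1$ and $n=2$ for which $\varepsilon_k\ge c\,(\log^*N)/N$. ⋆

Appending zero columns to $A$ embeds the problem in (b) in any dimension. Theorems 2 and 3 therefore give the following.

*Corollary 1:* Over all weighted problems with $d$ parameters and size $3d$, the supremum of $\varepsilon_k$ is, up to absolute constants,

$$\min\Big\{1,\ \frac{k+d+\log^*N}{N}\Big\}.$$

If $k+d\ge\log^*N$, this is also the worst-case order for unweighted polynomial regression and for the unweighted centroid. For fixed $d$, the supremum of $\varepsilon_0$ over all weighted problems is of order $(\log^*N)/N$ as $N\to\infty$. ⋆

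*Remark 2 (scope):* Theorem 2 concerns orders of magnitude in the upper tail. We have not computed $C$, so it does not replace the exact numerical guarantee of [1]. We do not know whether $\log^*N$ is needed for unweighted problems, or whether the factor $\log(2p/d)$ is needed when $p\gg d$. ⋆

## III. A FACILITY LOCATION EXAMPLE

Clients $b$ lie on the unit circle, and a facility at $x\in\mathbb R^2$ incurs the cost $\|x-b\|^2$. For independent clients with any common distribution, Theorem 2 shows that the sample mean has $\varepsilon_0=O((\log^*N)/N)$.

*Exchangeability is not enough.* Let the $N$ observed clients and the new client $b$ be the vertices of a regular $(N+1)$-gon in random order. Then $\hat x_N=-b/N$, and $b$ is the unique farthest client. Hence $\varepsilon_0=1$. No argument based only on permuting $N+1$ observations can prove (2).

*Accuracy is not enough.* Let the clients be independent and uniform. Place $x\ne0$ in the direction opposite to the midpoint of the largest arc free of observed clients. Every client in this arc is farther from $x$ than all the observed ones. By the classical formula for the largest spacing,

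$$\varepsilon_0=\frac1N\sum_{j=1}^N\frac1j\ge\frac{\log N}{N}.$$

This holds however close $x$ is to the population optimum $0$. A proof of (2) must therefore use the way the estimate is computed.

## IV. PROOF OF THEOREM 2

The case $N=1$ is trivial, so assume $N\ge2$. Put $\kappa:=k+p$ and $\nu:=NF$. For $z=(A,b,w)$, let $f(x,z):=\|Ax-b\|^2$, and define the random set

$$W:=\{z:\ f(\hat x_N,z)>\mathbf q_{(N-k)}\}.$$

For a deterministic Borel set $Y$, let

$$R(Y):=\mathbb E\,\nu(W\cap Y),\qquad H(Y):=\mathbb E\,\#\{i:z_i\in W\cap Y\}.$$

Both are measures. The total mass of $R$ is $N\varepsilon_k$, and that of $H$ is at most $k$. The theorem will follow by iterating Lemma 4 below.

### A. Counting sign patterns

Consider $t$ affine maps $u\mapsto(K_a(u),y_a(u))$ from $\mathbb R^r$ to $\mathbb R^{d\times d}\times\mathbb R^d$, where $r\ge1$. Call $u$ *admissible* if every $K_a(u)$ is symmetric positive semi-definite and has $y_a(u)$ in its range. For such $u$, put $x_a(u):=K_a(u)^\dagger y_a(u)$ and $x(u):=(x_1(u),\dots,x_t(u))$.

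*Lemma 1:* Let each of $\phi_1,\dots,\phi_L$ be the sum of an affine function of $u$ and a polynomial of degree at most two in $x$. Let $P$ be the number of vectors

$$\big(\mathbf 1\{\phi_i(u,x(u))>0\}\big)_{i\le L}$$

obtained from admissible $u$. Then

$$\log P\le Cr\log\Big(2+\frac{L+td}{r}\Big).$$
⋆

*Proof:* Choose one admissible $u$ for each pattern. We make three small perturbations that preserve these finitely many patterns.

First, subtract a small positive constant from every $\phi_i$, so that none vanishes at the chosen points. Second, replace $K_a$ by $K_a+\delta I$ with small $\delta>0$. This makes the matrices invertible at the chosen points, and $(K+\delta I)^{-1}y\to K^\dagger y$ there as $\delta\downarrow0$. Third, add small constant terms to the $y_a$ and the $\phi_i$.

Write $D:=td$ and $g(u,x):=(K_a(u)x_a-y_a(u))_{a\le t}\in\mathbb R^D$. By Sard's theorem, the last perturbation can be chosen so that $0$ is a regular value of $(g,\phi_J)$ for every $J\subseteq\{1,\dots,L\}$. Each set

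$$V_J:=\{(u,x):\ g=0,\ \phi_J=0\}$$

is then a smooth manifold, and it is empty if $|J|>r$. For almost every point $o$, the squared distance from $o$ has only nondegenerate critical points on every $V_J$ [15, Theorem 6.6]. Fix such an $o$.

Write a pattern as $\sigma\in\{-1,1\}^L$. The closed nonempty set $\{g=0,\ \sigma_i\phi_i\ge0\text{ for all }i\}$ has a point nearest to $o$. If $J$ indexes the $\phi_i$ that vanish there, this point is critical on $V_J$, and it determines $\sigma$ outside $J$. Hence

$$P\le\sum_{|J|\le r}2^{|J|}\,\#\{\text{critical points on }V_J\}.$$

Each critical point gives a solution of the Lagrange system

$$g=0,\qquad \phi_J=0,\qquad (u,x)-o=\nabla_{u,x}(\lambda^Tg+\mu^T\phi_J).$$

By regularity and nondegeneracy, the Jacobian of this square system is invertible at the solution. The solution is therefore isolated, even over $\mathbb C$.

Group the unknowns as $(u,\mu)$, of dimension $j=r+|J|\le2r$, and $(x,\lambda)$, of dimension $2D$. The equations $g=0$ and the $x$-components of the gradient equation are $2D$ equations of bidegree at most $(1,1)$. The other $j$ equations have bidegree at most $(1,2)$.

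The two-group Bézout theorem [16] states that a square system with bidegrees $(d_i',d_i'')$, in groups of $m'$ and $m''$ unknowns, has no more isolated solutions than the coefficient of $\alpha^{m'}\beta^{m''}$ in $\prod_i(d_i'\alpha+d_i''\beta)$. Here this coefficient is at most $2^j\binom{2D+j}{j}$. Thus

$$P\le8^r\binom{L+r}{r}\binom{2D+2r}{2r},$$

and $\binom{m+r}{r}\le\big(e(1+m/r)\big)^r$ gives the claim. ∎

### B. Symmetrization

The *traces* of a class of sets on a list of points are the distinct sets of indices that its members cut out.

*Lemma 2:* Let $\mathcal C$ be a class of subsets of $Y$. Suppose that on every list of $l$ points of $Y$,

$$\log\sum_{\text{traces }J}(3/4)^{|J|}\le\Gamma(l),$$

where $\Gamma$ is concave and nondecreasing. Let $U\in\mathcal C$ be chosen measurably from $h$ independent observations with distribution $F$, and let $B$ be the number of these observations in $U$. Then

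$$h\,\mathbb E F(U)\le C\big(\mathbb EB+\Gamma(2hF(Y))\big).$$
⋆

*Proof:* Draw $2h$ independent observations in $h$ pairs. In each pair, let a fair coin assign one member to the sample and the other to a ghost sample. If $G$ counts the ghost points in $U$, then $\mathbb EG=h\,\mathbb EF(U)$.

Condition on the pairs, and let $l$ be the number of their members in $Y$. For a fixed trace $J$, give each of its ghost points the factor $4/3$ and each of its sample points the factor $1/6$. A pair with one member in $J$ has expected factor $3/4$. A pair with both members in $J$ has factor $2/9\le(3/4)^2$. Summing over traces gives

$$\mathbb E\big[(4/3)^G\,6^{-B}\mid\text{pairs}\big]\le\sum_J(3/4)^{|J|}\le e^{\Gamma(l)}.$$

Two applications of Jensen's inequality yield

$$\log(4/3)\,\mathbb EG-\log(6)\,\mathbb EB\le\mathbb E\Gamma(l)\le\Gamma(2hF(Y)).\qquad∎$$

As a first application, consider the class of sets $Y\cap\{z:f(x,z)>\theta\}$. Lemma 1 with $t=1$, $u=(u',\theta)$, $K_1=I$ and $y_1=u'$ allows $\Gamma(l)=Cd\log(2+l/d)$. Taking $U=W\cap Y$ and $h=N$, we obtain

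$$R(Y)\le C\big(k+d\log(2+\nu(Y)/d)\big).\tag{3}$$

When $Y$ is the whole space, this is Theorem 1. We shall use (3) only after making $Y$ small.

### C. Redrawing one half of the sample

Split the data into parts $\mathsf D_1$ and $\mathsf D_2$ of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. Define

$$\pi_s(z):=\Pr\{z\in W\mid\mathsf D_s\},\qquad s=1,2.$$

For an integer $t\ge1$ and $m\ge0$, put

$$\gamma(t,m):=\min\Big\{1+\frac\kappa t\log(2+t+m),\ \ \Big(1+\frac\kappa t\Big)\log\Big(2+t+\frac m\kappa\Big)\Big\}.\tag{4}$$

*Lemma 3:* If $\nu(Y)\le m$, then for $s=1,2$,

$$\mathbb E\int_Y\min\{\pi_s,1/t\}\,d\nu\le C\big(H(Y)+\gamma(t,m)\big).$$
⋆

*Proof:* We treat $s=1$; the other case is identical. Draw independent copies $\mathsf D_2^1,\dots,\mathsf D_2^t$ of $\mathsf D_2$. Let $W_a$ be the set $W$ computed from $(\mathsf D_1,\mathsf D_2^a)$, and put $U:=Y\cap\bigcup_aW_a$. Given $\mathsf D_1$, the $W_a$ are independent, so

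$$\mathbb E\nu(U)=\mathbb E\int_Y\big(1-(1-\pi_1)^t\big)d\nu\ \ge\ (1-e^{-1})\,t\;\mathbb E\int_Y\min\{\pi_1,1/t\}\,d\nu.\tag{5}$$

Each $(\mathsf D_1,\mathsf D_2^a)$ is distributed as the data. Hence the expected number of points of $\mathsf D_1$ in $U$ is at most $tH(Y)$.

Now condition on the copies. The sum of $w_i(A_i^TA_i,A_i^Tb_i)$ over $\mathsf D_1$ lies in a space of dimension at most $p\le\kappa$. Parametrize that space linearly by $u\in\mathbb R^\kappa$. The $t$ estimates are then $x_1(u),\dots,x_t(u)$, as in Lemma 1, with one common admissible $u$. So $U$ belongs to the class of sets

$$Y\cap\bigcup_{a=1}^t\{z:f(x_a(u),z)>\theta_a\},\qquad u\text{ admissible},\ \theta\in\mathbb R^t.$$

We bound the traces of this class on points $\zeta_1,\dots,\zeta_l$ in two ways. Both use $d\le\kappa$.

*First bound.* Apply Lemma 1 with $r=\kappa$ to the $tl^2$ differences $f(x_a,\zeta_i)-f(x_a,\zeta_j)$. The $t$ rankings of the points, ties included, take at most $P$ joint values, where $\log P\le C\kappa\log(2+t+l)$.

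Fix the rankings. For each $a$, the possible sets $\{i:f(x_a,\zeta_i)>\theta_a\}$ form a chain under inclusion. Build the union in the order $a=1,\dots,t$. Each partial union is determined by the preceding one and by the number of indices added. Consequently,

$$\sum_J(3/4)^{|J|}\le P\Big(\sum_{i\ge0}(3/4)^i\Big)^t=4^tP.$$

We may therefore take $\Gamma(l)=C\big(t+\kappa\log(2+t+l)\big)$.

*Second bound.* Regard $(u,\theta)\in\mathbb R^{\kappa+t}$ as the parameter, and apply Lemma 1 to the $tl$ functions $f(x_a,\zeta_i)-\theta_a$. This bounds the number of traces directly, and allows $\Gamma(l)=C(\kappa+t)\log(2+t+l/\kappa)$.

Apply Lemma 2 to $\mathsf D_1$, whose size is at least $N/3$, with each choice of $\Gamma$. Averaging over the copies gives

$$\mathbb E\nu(U)\le Ct\big(H(Y)+\gamma(t,m)\big).$$

Together with (5), this proves the lemma. ∎

*Lemma 4:* Let $\nu(Z)\le m$ and $\gamma=\gamma(t,m)$. There is a deterministic set $Z'\subseteq Z$ such that

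$$\nu(Z')\le Ct^3(k+\gamma),\tag{6}$$

$$R(Z\setminus Z')\le C\big(H(Z\setminus Z')+\gamma+k/t\big).\tag{7}$$
⋆

*Proof:* Let $\ell_s(z):=\Pr\{\pi_s(z)>1/t\}$. Lemma 3 and $H(Z)\le k$ give

$$\int_Z\ell_s\,d\nu\le Ct(k+\gamma),\qquad s=1,2.\tag{8}$$

Put $Z':=\{z\in Z:\ell_1(z)>t^{-2}\}$. Markov's inequality gives (6).

For fixed $z$, the variables $\pi_1(z)$ and $\pi_2(z)$ are independent. Splitting according to whether one of them is at most $1/t$, we get

$$\Pr\{z\in W\}\le\sum_{s=1}^2\mathbb E\big[\pi_s(z)\mathbf 1\{\pi_s(z)\le1/t\}\big]+\ell_1(z)\ell_2(z).$$

Integrate with respect to $\nu$ over $Y:=Z\setminus Z'$. By Lemma 3, the sum contributes at most $C(H(Y)+\gamma)$. Since $\ell_1\le t^{-2}$ on $Y$, (8) bounds the contribution of the product by $C(k+\gamma)/t$. This proves (7). ∎

### D. Iteration

Start with $Z$ equal to the whole space and $m=N$. Repeatedly replace $Z$ by $Z'$, updating the upper bound $m$ on its $\nu$-measure. The removed sets are disjoint, so the terms $H(Z\setminus Z')$ in (7) sum to at most $k$. It remains to sum the terms $\gamma+k/t$.

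*Phase 1.* Continue while $m>C_1\kappa^7$, where $C_1$ is a large absolute constant, and take $t=\lceil\kappa\log m\rceil$. The first expression in (4) gives $\gamma\le C$, and $k/t\le1$. By (6), the next bound can be taken as

$$m'=C_0\kappa^4(\log m)^3,$$

with $C_0$ absolute and independent of $C_1\ge3$.

Let $\psi(m):=C_0(\log m)^7$. Choose $C_1\ge C_0$ so large that $\psi(\psi(m))\le\log m$ for all $m\ge C_1$. If $\log m\le\kappa$, then $m'\le C_0\kappa^7$ and the phase ends. Otherwise $m'\le\psi(m)$. Thus two steps either end the phase or reduce $m$ to at most $\log m$. There are at most $2\log^*N+2$ steps, and their terms $\gamma+k/t$ sum to at most $C(1+\log^*N)$.

*Phase 2.* Write $m=\kappa\rho$, so that now $\rho\le C_1\kappa^6$. Continue while $\rho>\rho_*:=C_2(p/d)^7$, and take $t=\lceil\rho^{1/6}\rceil\le C\kappa$. The second expression in (4) gives

$$\gamma+k/t\le C\kappa\rho^{-1/6}\log\rho\le C\kappa\rho^{-1/7}.$$

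By (6), $\nu(Z')\le C\kappa\sqrt\rho$. This is at most $\kappa\rho/2$ if the absolute constant $C_2$ is large enough. We may therefore halve $\rho$ at each step. Summing a geometric series, the terms $\gamma+k/t$ of this phase total at most

$$C\kappa\rho_*^{-1/7}\le C\kappa d/p\le C(k+d).$$

*The remaining set.* At the end, $\nu(Z)\le\kappa\rho_*$. Since $\kappa/d\le(p/d)(1+k/d)$ and $d\log(1+k/d)\le k$, inequality (3) gives

$$R(Z)\le C\big(k+d\log(2p/d)\big).$$

Adding the bounds (7) for all removed sets, we conclude that

$$N\varepsilon_k\le C\big(k+d\log(2p/d)+\log^*N\big).\qquad∎$$

## V. PROOF OF THEOREM 3

### A. Part (a)

We first show that $\varepsilon_k\ge(k+1)/(N+1)$ in any unweighted problem where $\mathbf q$ almost surely differs from every $\mathbf q_i$. This bound is noted in [1, Remark 2], and we include a short proof.

Take $N+1$ observations. Let $\hat x_{-j}$ and $V_j$ be the estimate and the minimum value when observation $j$ is omitted. If $f(\hat x_{-j},z_i)>f(\hat x_{-j},z_j)$, then

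$$V_i\le V_j+f(\hat x_{-j},z_j)-f(\hat x_{-j},z_i)<V_j.$$

So, for each of the $k+1$ indices with the smallest $V_j$, at most $k$ empirical costs exceed the cost of the omitted observation. Exchangeability gives the bound. It applies to the centroid with Gaussian $b$, and to polynomial regression with $\xi\equiv0$ and Gaussian $b$.

For the dependence on $d$, let $m:=\min\{d-1,N\}$. Give probability $1/(N+1)$ to each of $m$ rare values, and the remaining probability to one common value.

- *Centroid.* The rare values are the coordinate vectors $e_1,\dots,e_m$, and the common value is $0$. An unobserved $e_j$ costs $1+\|\hat x_N\|^2$, which exceeds every empirical cost.
- *Polynomial regression.* Use $m+1\le d$ distinct inputs, each with a fixed output. The fit interpolates, so all empirical costs vanish. The prediction at an unobserved input is one of finitely many linear functions of the other outputs. For a generic choice of outputs, it is always wrong.

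In both cases every unobserved rare value is an exceedance, so

$$\varepsilon_k\ge\varepsilon_0\ge\frac m{N+1}\Big(1-\frac1{N+1}\Big)^N\ge\frac m{e(N+1)}.$$

The better of the two constructions proves (a). ∎

### B. Part (b)

For $N\le3$ the claim follows from (a), so let $N\ge4$. A *type* is a value of $(A,b,w)$. With $A=(\sqrt\alpha,0)^T$ and $b=(\sqrt\alpha\,v,\sqrt h)^T$, its cost is the parabola $\alpha(x-v)^2+h$.

We construct types in levels. The estimate will encode which types were observed. Each new level uses this information to place one type above all observed costs of the earlier levels, but below the exceedances already gained.

*The levels.* Level 0 has one type, with cost $x^2$ and weight 1. For $j\ge1$, let $s_j$ be the number of types in level $j$. A *$j$-configuration* records how often each type of levels $0,\dots,j$ is observed. It is *good* if the level-0 type is observed exactly once and, for $1\le i\le j$, level $i$ has at most $200s_i^2$ observations in total.

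Level $j+1$ has one type for each good $j$-configuration. Thus $s_1=1$ and

$$2s_j\le s_{j+1}=s_j\binom{200s_j^2+s_j}{s_j}\le2^{202s_j^2}.\tag{9}$$

For a good $j$-configuration $\omega$, let $x(\omega)$ be the estimate computed from it. For $1\le i\le j$, let $\tau_i(\omega)$ be the type of level $i$ attached to the restriction of $\omega$ to levels below $i$. We choose the costs and weights so that, for each $j\ge1$, the following hold.

- **(P1)** All types of levels $1,\dots,j$ have $\alpha>0$, $h>0$ and $v>1/2$. The numbers $x(\omega)$, for good $j$-configurations $\omega$, are distinct and less than $1/2$.
- **(P2)** At $x(\omega)$, no other type of levels $0,\dots,j$ has the same cost as $\tau_j(\omega)$. The types with higher cost are exactly those $\tau_i(\omega)$, $i<j$, that are unobserved in $\omega$.

For $j=1$, take the cost $(x-1)^2+1$ with a sufficiently small weight.

*Costs of the next level.* Suppose that (P1) and (P2) hold for $j$, and write $f_\tau$ for the cost of type $\tau$. Choose $\delta>0$ with $2\delta<(x(\omega)-x(\omega'))^2$ for all distinct good $j$-configurations. Give the new type attached to $\omega$ the cost

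$$f_\omega(x):=f_{\tau_j(\omega)}(x)+\eta\big(\sigma_\omega\delta-(x-x(\omega))^2\big),$$

where $\sigma_\omega=1$ if $\tau_j(\omega)$ is observed in $\omega$, and $\sigma_\omega=-1$ otherwise. For small $\eta>0$, these parabolas have $\alpha>0$, $h>0$ and $v>1/2$.

Compare costs at $x(\omega)$. The type $\tau_j(\omega)$ lies strictly above $f_\omega$ if it is unobserved, and strictly below otherwise. For small $\eta$, every other old type compares with $f_\omega$ as it does with $\tau_j(\omega)$. Finally, for $\omega'\ne\omega$,

$$f_{\omega'}(x(\omega))<f_{\tau_j(\omega')}(x(\omega))-\eta\delta\le f_{\tau_j(\omega)}(x(\omega))-\eta\delta\le f_\omega(x(\omega)),$$

where the middle inequality follows from (P2). Thus all the strict inequalities required by (P2) for $j+1$ hold at $x(\omega)$.

*Weights of the next level.* Choose the new weights so small that every good extension of $\omega$ has its estimate close to $x(\omega)$. The strict inequalities then persist, the estimates stay below $1/2$, and extensions of different configurations have different estimates.

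It remains to separate extensions of the same $\omega$. If the new type $\tau$ is observed $c_\tau$ times, the estimate is a rational function of the new weights. Its derivative in $w_\tau$, at zero new weights, is

$$c_\tau\alpha_\tau\big(v_\tau-x(\omega)\big)/Q,$$

where $Q\ge1$ is the sum of $w\alpha$ over the observations in $\omega$. Since $v_\tau>x(\omega)$, different count vectors give different rational functions. A generic choice of small positive weights makes their values distinct. This completes the induction.

*The distribution.* Let $r\ge1$ be the largest integer with $s_r\le N/4$. By (9), levels $0,\dots,r$ contain at most $2s_r\le N/2$ types. Also, $N<4s_{r+1}$ and $\log^*s_{j+1}\le\log^*s_j+C$, so $r\ge c\log^*N$.

Give each of these types probability $1/N$. Assign the remaining probability to $(A,b,w)=(0,0,1)$, which has zero cost and does not affect the estimate. If the observed $r$-configuration $\omega$ is good, (P2) shows that each unobserved type among $\tau_1(\omega),\dots,\tau_r(\omega)$ costs more than $\mathbf q_{(N)}$.

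Fix $1\le j\le r$. The type $\tau_j$ is determined by the counts in levels below $j$; if these are not good, let it be any fixed type of level $j$. We use three estimates.

- The level-0 type is observed exactly once with probability $(1-1/N)^{N-1}\ge1/3$.
- Given the counts below level $j$, each remaining observation equals $\tau_j$ with probability at most $2/N$. Hence $\tau_j$ is unobserved with conditional probability at least $(1-2/N)^N\ge1/16$.
- By Markov's inequality, the probability that some level $i\ge1$ has more than $200s_i^2$ observations is at most $\sum_i1/(200s_i)\le1/100$.

So, with probability at least $1/48-1/100>1/100$, the configuration is good and $\tau_j$ is unobserved. The new observation equals $\tau_j$ with conditional probability $1/N$. Summing over the $r$ levels,

$$\varepsilon_k\ge\varepsilon_0\ge\frac r{100N}\ge c\,\frac{\log^*N}{N}.\qquad∎$$
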